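\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}

\title{Sparse Recovery at the Optimal Sample Size\\ by Averaging over Subsamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The goal of sparse recovery is to approximate a function from a few of its values, almost as well as its $k$ largest coefficients do. For the Fourier transform on $N$ points, $O(k\log N)$ values are known to suffice when the spectrum is exactly sparse or the dimension is constant. The known bounds for arbitrary signals in arbitrary dimension lose at least a factor of $\log k$, and arguments based on restricted isometry of random rows cannot avoid this loss. This paper shows that $O(k\log N)$ independent random values suffice for every bounded orthonormal system. The guarantee is of $\ell_\infty/\ell_2$ type, holds with high probability, and needs no bound on the signal-to-noise ratio. The estimator averages the solutions of an $\ell_1$ program over subsamples. Its analysis rests on a deterministic inequality that bounds the error at a deleted observation by the movement of the average under that deletion. The same inequality removes logarithmic oversampling from kernel interpolation at random points.
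\end{abstract}

\section{Introduction}

The usual account of why a compressible signal can be recovered from a few random Fourier measurements appeals to the restricted isometry property. For $k$-sparse vectors in $\CC^N$, this property holds with $O(k\log^2k\log N)$ measurements \citep{HR16}, a bound that improves on \citet{RV08}. It certifies all signals at once, and that has a price. Random rows of the Walsh--Hadamard matrix annihilate some sparse vector unless there are $\Omega(k\log k\log(N/k))$ of them, except possibly for extreme values of $k$ \citep{BLLMR19}. One may hope to pay less for a single signal fixed in advance.

If that signal is exactly sparse, $O(k\log N)$ random measurements suffice \citep{CRT06}. The difficulty is to keep this sample size for an arbitrary signal, with an error comparable to that of its best $k$-term approximation. \citet{CP11} keep the sample size, but their error bound involves the $\ell_1$ norm of the tail and an extra polylogarithmic factor. \citet{IK14} obtain the right error on $d$-dimensional grids from $O(k\log N)$ structured samples, with a constant that grows at least exponentially in $d$. \citet{NSW19} remove the dependence on $d$ and use $O(k\log k\log N)$ samples. The last two results assume a bound on the signal-to-noise ratio. To our knowledge, it has remained open whether $O(k\log N)$ samples suffice in every dimension.

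We show that they do. Let $f$ be any function on any abelian group of order $N$, and let $\sigma$ be the Euclidean norm of $\hat f$ after its $k$ largest entries are removed. From $O(k\log(N/\delta))$ values of $f$ at independent uniform points, we compute $\tilde x$ such that
\[
\|\tilde x-\hat f\|_\infty\le\sigma/\sqrt k
\]
with probability at least $1-\delta$. For independent uniform samples, this is optimal in $k$, $N$, and $\delta$. The group structure plays no role, and the result holds for every bounded orthonormal system.

Our starting point is the approach of \citet{RR26}. They treat the data as the parameter of an optimization problem, bound the out-of-sample error deterministically by the sensitivity of the solution, and bring in probability afterwards. For minimum-norm interpolation in a Hilbert space, the Pythagorean theorem turns this sensitivity into a difference of squared norms, which telescopes. That step is unavailable for the $\ell_1$ norm. We observe that averaging over subsamples restores it. An averaged solution satisfies a Pythagorean identity under deletion in \emph{every} Hilbert norm, whichever objective the individual solutions minimize. We can therefore work in the norm that measures the error, where telescoping gives exponential decay.

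Averaging over subsamples is a form of bagging \citep{B96}. Voting over subsamples removes a logarithm in binary classification \citep{L23,RZ26}, by arguments different from ours. \citet{LCT19} study bagged sparse regression under restricted isometry assumptions, and \citet{SBW24} show that bagging makes any bounded algorithm stable. Deterministic deletion bounds have been converted to high-probability bounds by \citet{ACSZ23} and \citet{HK26}. From the first of these we take the idea of reading one random ordering both forwards and backwards.

Section~\ref{sec:setup} describes the estimator. Section~\ref{sec:avg} derives variational principles for averages of arbitrary fits, and Section~\ref{sec:l1} shows that an $\ell_1$ program meets their hypotheses. Section~\ref{sec:main} proves the main result, Theorem~\ref{thm:main}, and a matching lower bound. Finally, Section~\ref{sec:kernel} applies the method to kernel interpolation.

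\section{The basic setup}\label{sec:setup}

An observation is a pair $(a,y)\in\CC^N\times\CC$ with $\|a\|_\infty^2\le\mu$, where $\mu\ge1$. We fix an integer $1\le k\le N$ and put $K:=\mu k$. The Euclidean norm is $\|\cdot\|$, and $z_T$ is the vector $z$ with its entries outside $T$ set to zero. Thus $\|a_T\|^2\le K$ when $|T|=k$. The letters $c,C$ denote positive absolute constants. In Sections~\ref{sec:avg}--\ref{sec:main}, the subsample size $m$ satisfies
\begin{equation}\label{eq:m}
m\ge72K\log(4N).
\end{equation}

\paragraph{Sparse approximation.} In probabilistic statements, the observations are i.i.d.\ copies of a pair with $\E aa^*=\mathrm{Id}$ and $\E|y|^2<\infty$. Put $x:=\E[ay]$, so that
\[
L(z):=\E|y-a^*z|^2=L(x)+\|z-x\|^2 .
\]
Let $T$ index $k$ entries of $x$ of largest modulus. Then $\sigma^2:=L(x_T)$ is the smallest loss of a $k$-sparse vector. We write $\xi:=y-a^*x_T$ and assume nothing about $\xi$ beyond $\E|\xi|^2=\sigma^2$. In deterministic statements, $T$ is any set of size $k$, $x_T$ is any vector supported on it, and $\sigma$ is any nonnegative number.

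For the Fourier transform on an abelian group of order $N$, let $t$ be a uniform element, let $y=f(t)$, and let $a$ list $\overline{\chi(t)}$ over all characters $\chi$. Then $\mu=1$, $x=\hat f$, $L(x)=0$, and $\sigma=\|\hat f-\hat f_T\|$.

\paragraph{The estimator.} We measure residuals $r\in\CC^m$ in the norm
\[
\|r\|_\star:=\min_{r=r'+r''}\Big\{\frac{\|r'\|}{\sqrt m}+\frac{\sqrt K}{m}\|r''\|_1\Big\}.
\]
For a set $I$ of $m$ observations, let $\hat z_I$ be the solution of least Euclidean norm to
\begin{equation}\label{eq:program}
\text{minimize }\ \|z\|_1+128\sqrt k\,\big\|(y_i-a_i^*z)_{i\in I}\big\|_\star .
\end{equation}
This second-order cone program combines the square-root lasso \citep{BCW11} with an $\ell_1$ term for outliers \citep{Li13}. Given $3m$ observations, draw independent uniform $m$-subsets $I_1,\dots,I_m$ of them and set
\begin{equation}\label{eq:estimator}
\hat x:=\frac1m\sum_{l=1}^m\hat z_{I_l}.
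\end{equation}

\paragraph{Two tail bounds.} Let $V_1,\dots,V_r$ be an adapted sequence with values in $[0,b]$. On $[0,1]$ we have $e^u\le1+1.72u$ and $e^{-u}\le1-0.63u$. Markov's inequality therefore gives
\begin{align}
\P\Big[\sum_tV_t\ge s\Big]&\le e^{(1.72rv-s)/b}&&\text{if all conditional means are at most }v,\label{eq:up}\\
\P\Big[\sum_tV_t\le s\Big]&\le e^{(s-0.63rv)/b}&&\text{if all conditional means are at least }v.\label{eq:low}
\end{align}

\section{Variational principles for averaged fits}\label{sec:avg}

Suppose that a vector $g_I$ is attached to each $m$-subset $I$ of a finite index set. We think of $g_I$ as the error of a fit to the observations in $I$. For a set $J$ of size $j\ge m$, let $U_J$ be the average of $g_I$ over $I\subset J$. For $j>m$ and $i\in J$, let $W_i$ be the average over those $I\subset J$ that contain $i$, and put
\[
\Delta_i:=U_{J\setminus i}-U_J .
\]

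\begin{lemma}\label{lem:id}
For $j>m$ and every positive semidefinite quadratic form $Q$,
\begin{align}
U_{J\setminus i}&=\frac jm\Delta_i+W_i,\label{eq:del}\\
\frac1j\sum_{i\in J}Q(\Delta_i)&=\frac1j\sum_{i\in J}Q(U_{J\setminus i})-Q(U_J).\label{eq:pyth}
\end{align}
If $j\ge2m$ and $(I,I')$ is a uniform ordered pair of disjoint $m$-subsets of $J$, then
\begin{equation}\label{eq:sym}
\Delta_i=\E\big[(\mathbf 1_{i\in I'}-\mathbf 1_{i\in I})\,g_I\big].
\end{equation}
\end{lemma}

\begin{proof}
We have $U_J=\frac mjW_i+(1-\frac mj)U_{J\setminus i}$. Hence $\Delta_i=\frac mj(U_{J\setminus i}-W_i)$, which is \eqref{eq:del}. Every $I$ omits the same number of indices, so $\sum_i\Delta_i=0$. Expanding $Q(U_J+\Delta_i)$ gives \eqref{eq:pyth}. Finally, the events $i\in I'$ and $i\in I$ each have probability $m/j$. The conditional means of $g_I$ on them are $U_{J\setminus i}$ and $W_i$, which gives \eqref{eq:sym}.
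\end{proof}

\noindent Identity \eqref{eq:pyth} expresses the reverse martingale property of $U$-statistics \citep{Berk66}. Representations of a discrete derivative like \eqref{eq:sym} appear in \citet{IVV20} and \citet{SBW24}.

Now fix $3m$ observations, indexed by $[3m]$. We call a family $g_I\in\CC^N$ \emph{$B$-admissible} if, for every $I$,
\begin{equation}\label{eq:adm}
\frac1m\sum_{i\in I}|a_i^*g_I|^2\le B^2,\qquad\|(g_I)_{T^c}\|_1\le\sqrt k\,B,\qquad\|g_I\|\le\sqrt k\,B.
\end{equation}
The last two bounds pass to every average $U_J$. Our aim is to replace the factor $\sqrt k$ in the third bound by a constant.

\begin{theorem}\label{thm:loo}
Let the family be $B$-admissible and let $2m\le|J|=j\le3m$. There are numbers $R_i$ with $\frac1j\sum_{i\in J}|R_i|^2\le3B^2$ such that
\begin{equation}\label{eq:point}
|a_i^*U_{J\setminus i}|^2\le18K\|\Delta_i\|^2+2|R_i|^2\qquad\text{for all }i\in J.
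\end{equation}
In particular,
\begin{equation}\label{eq:loo}
\frac1j\sum_{i\in J}|a_i^*U_{J\setminus i}|^2\le18K\Big(\frac1j\sum_{i\in J}\|U_{J\setminus i}\|^2-\|U_J\|^2\Big)+6B^2 .
\end{equation}
\end{theorem}

\begin{proof}
Put $R_i:=\frac jma_i^*(\Delta_i)_{T^c}+a_i^*W_i$. By \eqref{eq:del}, $a_i^*U_{J\setminus i}=\frac jma_i^*(\Delta_i)_T+R_i$. Since $j/m\le3$ and $\|(a_i)_T\|^2\le K$, this gives \eqref{eq:point}. By Jensen's inequality and the first bound in \eqref{eq:adm},
\[
\frac1j\sum_{i\in J}|a_i^*W_i|^2\le B^2 .
\]

To bound the other part of $R_i$, take a unit vector $\varphi\in\CC^J$. By \eqref{eq:sym},
\[
\Big|\sum_{i\in J}\bar\varphi_i\,a_i^*(\Delta_i)_{T^c}\Big|=\big|\E[\zeta^*(g_I)_{T^c}]\big|\le\sqrt k\,B\,\E\|\zeta\|_\infty,
\qquad\zeta:=\sum_{i\in I'}\varphi_ia_i-\sum_{i\in I}\varphi_ia_i .
\]
We may generate $(I,I')$ by choosing $m$ disjoint pairs of indices and tossing a fair coin for each pair to decide which member goes to $I$. Given the pairs, the real and imaginary parts of the entries of $\zeta$ are $2N$ Rademacher sums. In each of them, the squared coefficients add up to at most $2\mu$. The expected maximum of their absolute values is thus at most $\sqrt{4\mu\log(4N)}$, and $\E\|\zeta\|_\infty\le\sqrt{8\mu\log(4N)}$. Maximizing over $\varphi$ yields
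\[
\sum_{i\in J}|a_i^*(\Delta_i)_{T^c}|^2\le8KB^2\log(4N).
\]
Therefore $\frac1j\sum_i|R_i|^2\le48KB^2\log(4N)/m+2B^2\le3B^2$, by \eqref{eq:m}. Averaging \eqref{eq:point} and using \eqref{eq:pyth} gives \eqref{eq:loo}.
\end{proof}

\noindent Inequality \eqref{eq:loo} is our counterpart of the Hilbert space bound in \citet[Theorem~1]{RR26}. For i.i.d.\ data, its left side has the same expectation as $\|U_{J\setminus i}\|^2$. Each new observation thus shrinks the mean squared error by a factor $1-1/(18K)$, down to a floor of order $B^2$.

To reach high probability, we apply Theorem~\ref{thm:loo} along an ordering $\pi$ of $[3m]$. Let $U_j$ be the average associated with $\{\pi(1),\dots,\pi(j)\}$. For $B>0$, call $\pi$ \emph{quiet} if $\|U_j\|\ge10B$ for all $2m\le j\le3m$ and
\[
\sum_{j=2m+1}^{3m}X_j\le\frac m2,\qquad\text{where }X_j:=\frac{|a_{\pi(j)}^*U_{j-1}|^2}{\|U_{j-1}\|^2}.
\]
Along a quiet ordering the error stays large, but new observations reveal little of it. Since $|a_i^*U_{j-1}|\le\sqrt K(\|U_{j-1}\|+B)$, we have
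\begin{equation}\label{eq:X}
X_j\le2K\qquad\text{whenever }\|U_{j-1}\|\ge10B .
\end{equation}

\begin{theorem}\label{thm:order}
Let the family be $B$-admissible with $B>0$. If $\|U_{[3m]}\|\ge20B$, then at least a fraction $1/k$ of all orderings are quiet.
\end{theorem}

\begin{proof}
Keep the data fixed, choose $\pi$ uniformly, and reveal $\pi(3m),\pi(3m-1),\dots$ in turn. At stage $j$, the index $\pi(j)$ is uniform in the set $J$ of the $j$ remaining indices. Let $\Delta$ and $R$ be the quantities that Theorem~\ref{thm:loo} attaches to $\pi(j)\in J$, and put
\[
Z_j:=\min\Big\{1,\frac{\|\Delta\|^2}{\|U_{j-1}\|^2}\Big\},\qquad V_j:=\min\Big\{2K,\frac{|R|^2}{50B^2}\Big\},
\]
with $Z_j=1$ if $U_{j-1}=0$. By \eqref{eq:point} and \eqref{eq:X},
\begin{equation}\label{eq:XZV}
X_j\le18KZ_j+V_j\qquad\text{whenever }\|U_{j-1}\|\ge10B .
\end{equation}

We always have $\|U_{j-1}\|^2e^{-Z_j}\ge\|U_{j-1}\|^2-\|\Delta\|^2$. By \eqref{eq:pyth}, the right side has conditional mean $\|U_j\|^2$. Hence
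\[
M_j:=\|U_j\|^2\exp\Big(-\sum_{l=j+1}^{3m}Z_l\Big)
\]
is a submartingale as $j$ decreases from $3m$ to $2m$. Stop it as soon as $\|U_j\|<10B$, or at $j=2m$ if this never happens.

Put $z:=m/(72K)$, so that $e^{-z}\le1/k$ by \eqref{eq:m}. Let $\mathcal E$ be the event that $\|U_j\|\ge10B$ for all $2m\le j\le3m$ and $\sum_{j>2m}Z_j\le z$. Optional stopping and the bound $\|U_j\|^2\le kB^2$ give
\[
400B^2\le100B^2+kB^2e^{-z}+kB^2\,\P[\mathcal E].
\]
Thus $\P[\mathcal E]\ge299/k$.

The variables $V_j$ have conditional means at most $3/50$. By \eqref{eq:up}, their sum exceeds $m/4$ with probability at most $e^{-0.07m/K}\le1/k$. So with probability at least $1/k$, both $\mathcal E$ and $\sum_{j>2m}V_j\le m/4$ hold. In that case \eqref{eq:XZV} gives $\sum_{j>2m}X_j\le18Kz+m/4=m/2$.
\end{proof}

\paragraph{Passing to random samples.} So far the observations have been arbitrary. Independence is needed only to show that quiet orderings are rare.

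\begin{corollary}\label{cor:avg}
Let the observations be i.i.d.\ with $\E aa^*=\mathrm{Id}$. Let $g_I$ be a fixed symmetric measurable function of the observations in $I$, and suppose that the family is almost surely $B$-admissible. Then
\[
\P\big[\|U_{[3m]}\|>20B\big]\le k\,e^{-m/(16K)} .
\]
\end{corollary}

\begin{proof}
The case $B=0$ is trivial. Otherwise consider the identity ordering, and replace $X_j$ by $1$ when $\|U_{j-1}\|<10B$. The resulting variables lie in $[0,2K]$ by \eqref{eq:X}. They have conditional mean $1$ given the first $j-1$ observations, because $a_j$ is isotropic and independent of these. By \eqref{eq:low}, the identity ordering is quiet with probability at most $e^{-m/(16K)}$. By exchangeability, this probability equals the expected fraction of quiet orderings. Now apply Theorem~\ref{thm:order}.
\end{proof}

\section{A variational principle for $\ell_1$ minimization}\label{sec:l1}

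We next show that the errors of \eqref{eq:program} are admissible with $B$ of order $\sigma$. Fix one subsample, and let $A$ be the matrix with rows $a_1^*,\dots,a_m^*$. In this section $\xi$ denotes the vector $(y_i-a_i^*x_T)_{i\le m}$. Let $s$ be the vector of complex signs of $x_T$, with zeros where $x_T$ vanishes. Define
\[
\nu(h):=16\|Ah\|_\star+\frac{\|h_{T^c}\|_1}{4\sqrt k},\qquad
\mathcal Q:=\Big\{\frac s{\sqrt k}\Big\}\cup\{e_l:l\in T\}\cup\Big\{\frac{(a_i)_T}{\sqrt K}:i\le m\Big\},
\]
where the $e_l$ are the standard basis vectors. Every member of $\mathcal Q$ is supported on $T$ and has norm at most one. Put $\gamma:=1/1536$. We call the subsample \emph{regular} if the following conditions hold:
\begin{itemize}
\item[(R1)] $|q^*h|\le2\nu(h)$ for all $q\in\mathcal Q$ and all $h\in\CC^N$;
\item[(R2)] there is a set $O\subset[m]$ with $|O|\le\gamma m/K$ and $\sum_{i\notin O}|\xi_i|^2\le4m\sigma^2$.
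\end{itemize}

\begin{theorem}\label{thm:l1}
If the subsample is regular and $\hat z$ solves \eqref{eq:program}, then $h:=\hat z-x_T$ satisfies the three inequalities in \eqref{eq:adm} with $B=3072\sigma$.
\end{theorem}

\begin{proof}
Write $\alpha:=\|Ah\|_\star$, $\beta:=\|h_{T^c}\|_1/\sqrt k$, and $\nu:=\nu(h)=16\alpha+\beta/4$. From the definition of $\nu$ and from (R1), applied to $e_l$ and to $(a_i)_T/\sqrt K$, we get
\begin{equation}\label{eq:cons}
\|h_{T^c}\|_1\le4\sqrt k\,\nu,\qquad\|h\|\le6\sqrt k\,\nu,\qquad\|Ah\|_\infty\le6\sqrt K\,\nu .
\end{equation}
Let $\rho:=\|Ah\|/\sqrt m$. Taking the inner product of $Ah$ with its optimal decomposition in the definition of $\|\cdot\|_\star$ gives $\rho^2\le\max\{\rho,6\nu\}\,\alpha$. Since $\alpha\le\nu/16$, it follows that $\rho\le\nu$. It therefore suffices to prove $\nu\le512\sigma$.

Comparing $\hat z$ with $x_T$ in \eqref{eq:program}, we have
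\begin{equation}\label{eq:basic}
\frac{\|x_T+h\|_1-\|x_T\|_1}{\sqrt k}\le128\big(\|\xi\|_\star-\|\xi-Ah\|_\star\big).
\end{equation}
By (R1), the left side is at least $\beta-|s^*h|/\sqrt k\ge\beta-2\nu=\beta/2-32\alpha$.

For the right side, put $\xi'':=\xi_O$ and $\xi':=\xi-\xi''$, and let $\xi-Ah=r'+r''$ be an optimal decomposition. The vectors $p':=\xi'-r'$ and $p'':=\xi''-r''$ add up to $Ah$, and
\begin{align*}
\|\xi'\|-\|r'\|&\le2\|\xi'\|-\|p'\|,\\
\|\xi''\|_1-\|r''\|_1&\le2\|p''_O\|_1-\|p''\|_1,\\
\|p''_O\|_1&\le|O|\,\|Ah\|_\infty+|O|^{1/2}\|p'\| .
\end{align*}
Together with (R2) and \eqref{eq:cons}, these give
\[
\|\xi\|_\star-\|\xi-Ah\|_\star\le4\sigma+12\gamma\nu-(1-2\sqrt\gamma)\frac{\|p'\|}{\sqrt m}-\frac{\sqrt K}m\|p''\|_1\le4\sigma+12\gamma\nu-\frac\alpha2 .
\]
Thus \eqref{eq:basic} implies $\beta/2-32\alpha\le512\sigma+\nu-64\alpha$. As $\beta/2+32\alpha=2\nu$, we conclude that $\nu\le512\sigma$.
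\end{proof}

\paragraph{Regularity of random subsamples.} We verify (R1) by constructing dual certificates. The construction is a version of the golfing scheme of \citet{G11}, which \citet{CP11} brought to compressed sensing. We need a failure probability that is exponentially small in $m/K$. For this we take one randomized Kaczmarz step \citep{SV09} per observation and cap its length.

\begin{lemma}\label{lem:cert}
Let the rows be i.i.d.\ with $\E aa^*=\mathrm{Id}$. Let $q$ be supported on $T$, have norm at most one, and be independent of $a_1,\dots,a_{m-1}$. With probability at least $1-5Ne^{-cm/K}$,
\begin{equation}\label{eq:cert}
|q^*h|\le\nu(h)+\frac{\|h_T\|}{2\sqrt k}\qquad\text{for all }h\in\CC^N .
\end{equation}
\end{lemma}

\begin{proof}
Condition on $q$. Put $\theta:=16/m$ and $q_0:=q$. For $t=1,\dots,m-1$, let $Y_t:=|a_t^*q_{t-1}|^2/\|q_{t-1}\|^2$, with $Y_t:=1$ if $q_{t-1}=0$. Call step $t$ \emph{active} if $Y_1+\dots+Y_{t-1}<m/2$. Set $\eta_t:=\min\{1/K,\ \theta/\|q_{t-1}\|\}$ at active steps, reading $\theta/0$ as infinity, and set $\eta_t:=0$ otherwise. Define
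\[
w_t:=\eta_t\,a_t^*q_{t-1},\qquad q_t:=q_{t-1}-w_t(a_t)_T,\qquad v:=\sum_{t<m}w_ta_t .
\]
Then $q-v_T=q_{m-1}$, and hence
\begin{equation}\label{eq:split}
q^*h=v^*h+q_{m-1}^*h_T-v_{T^c}^*h_{T^c}.
\end{equation}
We bound the three terms in order.

First, $0\le Y_t\le K$ and $|w_t|^2\le\theta^2Y_t$. The $Y_t$ at active steps sum to at most $m/2+K\le m$. So in every outcome
\begin{equation}\label{eq:w}
\|w\|_\infty\le16\sqrt K/m,\qquad\|w\|\le16/\sqrt m,
\end{equation}
which gives $|v^*h|\le16\|Ah\|_\star$.

Second, $\eta_tK\le1$ implies $\|q_t\|^2\le(1-\eta_tY_t)\|q_{t-1}\|^2$. An active step with $\|q_{t-1}\|>\theta K$ therefore lowers the norm by at least $\theta Y_t/2$. The $Y_t$ at such steps sum to at most $2/\theta=m/8$. Every other active step multiplies the norm by at most $e^{-Y_t/(2K)}$. The $Y_t$ have conditional mean one, so \eqref{eq:low} and \eqref{eq:m} give $\sum_{t<m}Y_t\ge m/2$ except with probability $e^{-m/(10K)}$. On this event the $Y_t$ at active steps sum to at least $m/2$, and
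\[
\|q_{m-1}\|\le e^{-3m/(16K)}\le1/(2\sqrt k).
\]

Third, fix $l\notin T$, and let $d_t$ be the real part of $\sqrt k\,w_t(a_t)_l$. Since $\E aa^*=\mathrm{Id}$ and $q_{t-1}$ is supported on $T$, the $d_t$ are martingale differences. By \eqref{eq:w}, $|d_t|\le16K/m$ and $\sum_td_t^2\le256K/m$. Take $\lambda:=m/(3072K)$. Using $e^{u-u^2}\le1+u$ for $|u|\le1/2$ and $\E\prod_t(1+\lambda d_t)=1$, we obtain
\[
\P\Big[\sum_td_t>\frac16\Big]\le\exp\Big(-\frac\lambda6+\frac{256K\lambda^2}m\Big)=e^{-\lambda/12}.
\]
The same holds for imaginary parts and for the opposite signs. Hence $\|v_{T^c}\|_\infty\le\sqrt2/(6\sqrt k)\le1/(4\sqrt k)$ except with probability $4Ne^{-\lambda/12}$. Substituting the three bounds in \eqref{eq:split} proves the lemma.
\end{proof}

\begin{corollary}\label{cor:reg}
An i.i.d.\ sample of size $m$ is regular with probability at least $1-CmNe^{-cm/K}$.
\end{corollary}

\begin{proof}
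Apply Lemma~\ref{lem:cert} to each of the at most $m+k+1$ members of $\mathcal Q$. For $(a_i)_T/\sqrt K$, build the certificate from the other $m-1$ rows. Suppose that \eqref{eq:cert} holds for all of them. The choices $q=e_l$ give $\|h_T\|\le\sqrt k\,\nu(h)+\|h_T\|/2$. The last term of \eqref{eq:cert} is then at most $\nu(h)$, which proves (R1).

Condition (R2) holds almost surely if $\sigma=0$. Otherwise put $b:=4K\sigma^2/\gamma$. By \eqref{eq:up}, $\sum_i\min\{|\xi_i|^2,b\}\le4m\sigma^2$ except with probability $e^{-\gamma m/(2K)}$. On this event, $O:=\{i:|\xi_i|^2>b\}$ satisfies (R2).
\end{proof}

\section{Sparse recovery at the optimal sample size}\label{sec:main}

We now combine the two preceding sections.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C_1,C_2$ with the following property. Suppose that $\E aa^*=\mathrm{Id}$, $\|a\|_\infty^2\le\mu$, and $\E|y|^2<\infty$. Let $\varepsilon,\delta\in(0,1]$, and let $\sigma^2$ be the smallest loss of a $k$-sparse vector.
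\begin{enumerate}
\item[(a)] If $m\ge C_0\,\mu k\log(2\mu N/\delta)$, then the estimator \eqref{eq:estimator} satisfies $L(\hat x)\le C_1\sigma^2$ with probability at least $1-\delta/2$.
\item[(b)] From at most $C_2\,\varepsilon^{-1}\mu k\log(2\mu N/\delta)$ observations, and without knowing $\sigma$, one can compute a vector $\tilde x$ and a $2k$-sparse vector $x^\sharp$ such that, with probability at least $1-\delta$,
\[
\|\tilde x-x\|_\infty\le\sigma\sqrt{\varepsilon/k}\qquad\text{and}\qquad L(x^\sharp)\le(1+\varepsilon)\sigma^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $C_0$ large, \eqref{eq:m} holds. Put $B:=3072\sigma$. Define $g_I:=\hat z_I-x_T$ if $I$ is regular and $g_I:=0$ otherwise. This is a symmetric measurable function of the observations in $I$. By Theorem~\ref{thm:l1}, the family is $B$-admissible. Consider three events.
\begin{itemize}
\item All of $I_1,\dots,I_m$ are regular. Each of them indexes an i.i.d.\ sample, so by Corollary~\ref{cor:reg} this fails with probability at most $Cm^2Ne^{-cm/K}$.
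\item $\|U_{[3m]}\|\le20B$. By Corollary~\ref{cor:avg}, this fails with probability at most $ke^{-m/(16K)}$.
\item $\|\frac1m\sum_lg_{I_l}-U_{[3m]}\|\le2B$. Given the data, this norm has mean at most $B\sqrt{k/m}\le B$. Changing one $I_l$ changes it by at most $2\sqrt kB/m$. By the bounded differences inequality, the event fails with probability at most $e^{-m/(2k)}$.
\end{itemize}
On their intersection, $\|\hat x-x_T\|\le22B$, and so $L(\hat x)^{1/2}\le\sigma+22B$. Since $m^2e^{-cm/K}\le CK^2e^{-cm/(2K)}$ and $K\le\mu N$, the failure probabilities sum to at most $\delta/2$ when $C_0$ is large.

(b) This refinement is standard. Compute $\hat x$ with the smallest $m$ allowed in (a), and condition on an outcome with $L(\hat x)\le C_1\sigma^2$. For a fresh observation, $\hat x+a(y-a^*\hat x)$ has mean $x$, and each of its entries has variance at most $\mu C_1\sigma^2$. Average these vectors within $\lceil8\log(4N/\delta)\rceil$ blocks of size $\lceil80C_1K/\varepsilon\rceil$. Form $\tilde x$ by taking medians over the blocks, separately for each real and imaginary part. With $\eta^2:=\varepsilon\sigma^2/(10k)$, the inequalities of Chebyshev and Hoeffding give $\|\tilde x-x\|_\infty\le\eta$ except with probability $\delta/2$.

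If $2k\ge N$, take $x^\sharp:=\tilde x$. Otherwise let $S$ index the $2k$ entries of $\tilde x$ of largest modulus, and put $x^\sharp:=\tilde x_S$. As in \citet{PW11}, let $t:=|T\setminus S|$ and $b:=\min_{l\in S\setminus T}|x_l|$. The entries of $x$ on $T\setminus S$ have modulus at most $b+2\eta$, and $|S\setminus T|=k+t$. Therefore
\[
L(x^\sharp)-\sigma^2\le2k\eta^2+t(b+2\eta)^2-(k+t)b^2\le k(6\eta^2+4b\eta-b^2)\le10k\eta^2=\varepsilon\sigma^2 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:fourier}
Let $f$ be any complex function on an abelian group of order $N\ge2$. From $O(\varepsilon^{-1}k\log(N/\delta))$ values of $f$ at independent uniform points, one can compute $\tilde x$ and a $2k$-sparse $x^\sharp$ such that, with probability at least $1-\delta$,
\[
\|\tilde x-\hat f\|_\infty^2\le\frac\varepsilon k\|\hat f-\hat f_T\|^2,\qquad\|x^\sharp-\hat f\|^2\le(1+\varepsilon)\|\hat f-\hat f_T\|^2 .
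\]
\end{corollary}

These guarantees imply exact recovery when $\hat f$ is $k$-sparse. Even that task requires the stated number of independent samples. The obstruction is the Dirac comb discussed by \citet{CRT06}, and we include the argument for completeness.

\begin{theorem}\label{thm:lower}
Let $N=2^d$, let $k\in[2,N]$ be a power of two, and let $0<\delta\le1/4$. Suppose that an algorithm sees $f$ at $n$ independent uniform points of $\mathbb Z_2^d$, and that it recovers each $f$ with $k$-sparse spectrum with probability at least $1-\delta$. Then $n\ge\frac k7\log_2(N/\delta)$.
\end{theorem}

\begin{proof}
Let $H$ be a subgroup of index $k$. Every function constant on the cosets of $H$ has $k$-sparse spectrum. Give the cosets independent Gaussian values. Recovery then fails almost surely when a coset is missed. By negative association of occupancy numbers \citep{DR98},
\[
1-\delta\le\big(1-(1-1/k)^n\big)^k\le\exp(-k4^{-n/k}).
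\]
Hence $n\ge\frac k2\log_2\frac k{2\delta}\ge k$.

Next let $f$ be a uniformly random character of $H$, extended by zero. These $N/k$ functions also have $k$-sparse spectra. If $r$ sample points lie in $H$, there are at most $2^r$ possible patterns of values, so recovery has probability at most $2^rk/N$. Since $\P[r>2n/k]\le1/2$, we need $3/4\le1/2+2^{2n/k}k/N$. Thus $n\ge\frac k2\log_2\frac N{4k}$. Adding the two bounds gives $\frac k2\log_2(N/\delta)\le2n+\frac32k\le\frac72n$.
\end{proof}

\noindent For fixed $\varepsilon$ and $\delta$, and for $k\le N^{0.99}$, Corollary~\ref{cor:fourier} is also optimal among all nonadaptive linear measurement schemes. This follows from the $\Omega(k\log(N/k))$ lower bound for $\ell_2/\ell_2$ recovery \citep{PW11}.

\begin{remark}
The estimator solves $m$ second-order cone programs. They need not be solved exactly. An optimality gap of $\sqrt k\,\omega$ adds $\omega$ to the right side of \eqref{eq:basic}, so part (a) holds with $\sigma+\omega$ in place of $\sigma$ for any deterministic solver that ignores the order of its input. The running time is polynomial in $N$, $m$, and the number of bits of precision. We do not match the nearly linear running times of \citet{IK14} and \citet{NSW19}, and we have not optimized the constants.
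\end{remark}

\section{A variational principle for kernel interpolation}\label{sec:kernel}

Identity \eqref{eq:pyth} holds for every quadratic form, so we may change the form as the error decreases. Let $\mathcal H$ be a separable real Hilbert space, and let $u$ be a random element with $\E\|u\|^2<\infty$. Define
\[
\Sigma:=\E[u\otimes u],\qquad\kappa(t):=\operatorname{ess\,sup}\,\langle u,(\Sigma+t)^{-1}u\rangle .
\]
We observe $2m$ independent copies of $(u,\langle u,f\rangle)$, where $\|f\|\le1$. Let $\bar f$ be the average, over all $m$-subsets, of their minimum-norm interpolants.

\begin{theorem}\label{thm:kernel}
If $\lambda>0$ and $m\ge14\sum_{l\ge0}\kappa(2^l\lambda)$, then $\E\|\Sigma^{1/2}(\bar f-f)\|^2\le\lambda$.
\end{theorem}

\begin{proof}
Let $g_I$ be the error of the interpolant of $I$. It is an orthogonal projection of $-f$, so $\|g_I\|\le1$. Also $\langle u_i,g_I\rangle=0$ for $i\in I$, so $\langle u_i,W_i\rangle=0$. For $m<|J|\le2m$ and $t>0$, \eqref{eq:del} and the Cauchy--Schwarz inequality give
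\[
\langle u_i,U_{J\setminus i}\rangle^2\le4\kappa(t)\langle\Delta_i,(\Sigma+t)\Delta_i\rangle .
\]
Put $r_j:=\E\|\Sigma^{1/2}U_{[j]}\|^2$ and $h_j:=\E\|U_{[j]}\|^2\le1$. By \eqref{eq:pyth}, both sequences are nonincreasing, and
\[
r_{j-1}\le4\kappa(t)\big[(r_{j-1}+th_{j-1})-(r_j+th_j)\big].
\]
If $r_j\le2t$, summing over the next $s$ steps gives $s\,r_{j+s}\le12\kappa(t)t$. Thus $\lceil12\kappa(t)\rceil$ steps bring the error down to $t$. For $t<\|\Sigma\|$ we have $\kappa(t)\ge\operatorname{tr}\Sigma(\Sigma+t)^{-1}\ge1/2$, so this is at most $14\kappa(t)$ steps. Start from $r_m\le\|\Sigma\|$ and run through the values $t=2^l\lambda<\|\Sigma\|$ in decreasing order. This uses at most $m$ steps, so $r_{2m}\le\lambda$.
\end{proof}

Now let $\mathcal H$ be a reproducing kernel Hilbert space with feature map $\phi$, embedded in $L^2(P)$. Suppose that the $j$th eigenvalue of $\Sigma=\int\phi\otimes\phi\,dP\ne0$ is $O(j^{-\alpha})$, with $\alpha>1$. The function $\ell_t:=\langle\phi,(\Sigma+t)^{-1}\phi\rangle$ has integral $D(t)=O(t^{-1/\alpha})$. Draw $n=2m$ independent points from the probability density
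\[
\varrho\ \propto\ \sum_{l\ge0}2^{-l/(2\alpha)}\,\frac{\ell_{2^l\lambda}}{D(2^l\lambda)}
\]
with respect to $P$, and take $u=\phi/\sqrt\varrho$. This rescaling does not change the interpolants, and $\kappa(2^l\lambda)=O(2^{-l/(2\alpha)}\lambda^{-1/\alpha})$. With $\lambda$ a large multiple of $n^{-\alpha}$, Theorem~\ref{thm:kernel} gives
\[
\sup_{\|f\|\le1}\E\|\bar f-f\|_{L^2(P)}^2=O(n^{-\alpha}).
\]
This is the best order for any randomized method when the eigenvalues are of order $j^{-\alpha}$ \citep{N92}. For general kernels it was previously attained with points that are not identically distributed \citep{K19} or not independent \citep{CD22}. When the supremum over $f$ is placed inside the expectation, i.i.d.\ points require logarithmic oversampling for some kernels; see the survey of \citet{SU23}. As in sparse recovery, that logarithm is the cost of serving all signals with one sample.

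\end{document}
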